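\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\wH}{\omega^{\textnormal{H}}}
\newcommand{\kopt}{k_{\textnormal{opt}}}

\title{\textbf{LRCs: Single-Layer Duality and LP Bounds\\ for Overlapping Recovery Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
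Gruica, Jany, and Ravagnani proved a MacWilliams-type identity for the number of codewords of given weight whose support contains a given set, and derived from it an LP bound for linear locally recoverable codes (LRCs). We strengthen both results. Their identity can be written using only sets of one size $s$ when $s$ is at most the dual distance, and they asked what happens for larger $s$. We show that, among all linear $[n,k]$ codes and for $s<n$, the size-$s$ data of the dual determine those of the code if and only if $s\le n-k$. For codes of minimum distance at least $2$ they also do so for $s\le n/513+1$ over every field, and for $s\le\lceil n/2\rceil$ over $\F_2$ and over fields that are large in terms of $n$. We then give an LP bound for linear $(r,\delta)$-LRCs with arbitrary recovery sets. It is exact for an infinite family of binary parameters, on which the earlier LP bounds for such codes overestimate the dimension by a constant factor. Finally, when the local length of highest rate is unique, as it is for $\delta=2$, we prove that disjoint recovery sets achieve the optimal asymptotic rate of linear LRCs on an interval of relative distances. This interval tends to $(0,1)$ as the field grows.
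\end{abstract}

\section{Introduction}

In a \textit{locally recoverable code} (LRC), an erased symbol can be restored by reading only a few other symbols~\cite{GHSY,PKLK}. This is valuable in distributed storage, but it limits the dimension of the code. Over a fixed field, the main tools for measuring this limitation are shortening~\cite{CM,GFWH}, sphere packing~\cite{Roth,WZL}, and linear programming (LP).

Agarwal, Barg, Hu, Mazumdar, and Tamo~\cite{ABHMT} gave an LP bound for LRCs whose recovery sets are disjoint. To treat arbitrary recovery sets, Gruica, Jany, and Ravagnani~\cite{GJR} studied the number $W_i^S(\mC)$ of words of weight $i$ in a code $\mC$ whose support contains the set $S$. Their main duality theorem computes $W_i^S(\mC)$ from the numbers $W_j^T(\mC^\perp)$ with $T\subseteq S$, and its case $|S|=1$ leads to an LP bound. Li, Wei, and Xiong~\cite{LWX} and then Kang and Xiong~\cite{KX} sharpened this bound and extended it to nonlinear codes. As noted in~\cite{KX}, the resulting program does not record how recovery sets intersect.

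The duality theorem involves sets of all sizes up to $s=|S|$. It is shown in~\cite[Corollary~3.10]{GJR} that sets of size exactly $s$ suffice if $s$ is at most the dual distance $d^\perp$, and the case $s>d^\perp$ is posed there as an open question. The difficulty is that sets of size $s$ do not see the dual words of weight less than $s$. For an LRC and large $s$, these include all the local parity checks.

This paper answers that question and improves the LP bound. We now describe the results section by section.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:dual} we show that the supports of the missing dual words can be recovered from a congruence modulo the field size $q$. Hence sets of size $s$ suffice whenever $s\le n-k$, and for $s<n$ this is the exact range for the family of all $[n,k]$ codes. For a code with locality $r$ one has $d^\perp\le r+1$ and $n-k\ge n/(r+1)$, so the range grows from a constant to a linear function of $n$. For codes of minimum distance at least $2$ we prove that $s\le n/513+1$ suffices for every $k$ and $q$. For $n\ge6$, no range that is independent of $k$ can go beyond $\lceil n/2\rceil$.

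Section~\ref{sec:lp} contains the LP bound. We show that a linear LRC either has disjoint recovery sets of the best possible rate, or can be shortened cheaply. This makes a strengthened form of the program of~\cite{ABHMT} available for overlapping recovery sets. Our bound takes any known bound as an input, so by construction it is never weaker than those of~\cite{GJR,LWX,KX}. For $q=2$, $r=\delta=6$, $d=18$, and infinitely many lengths $n$, it gives the exact optimal dimension, which is about $0.273n$. Those three programs cannot give less than about $0.326n$.

Section~\ref{sec:field} concerns the field size. For codes of minimum distance at least $2$, we obtain the optimal range $s\le\lceil n/2\rceil$ when $q=2$ or $q>\binom{n-2}{k-1}$. We do not know the optimal constant for the remaining fields. We also prove that overlapping recovery sets do not increase the optimal asymptotic rate of linear LRCs, for relative distances in an explicit interval. The interval is non-empty if the local length of highest rate is unique, and it tends to $(0,1)$ as $q\to\infty$ with the locality fixed.

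\section{Codes and Locality}\label{sec:prelim}

We let $q$ be a prime power and $[n]=\{1,\dots,n\}$. A \textbf{code} is a linear subspace $\mC\le\F_q^n$, unless we call it nonlinear. An $[n,k]$ code has dimension $k$, where $1\le k\le n-1$. We write $\sigma(x)$ for the support of a vector and $\wH(x)=|\sigma(x)|$ for its weight. A code has \textbf{minimum distance at least} $d$ if all its non-zero words have weight at least $d$. It is \textbf{non-degenerate} if no coordinate vanishes on all its words. Thus $\mC^\perp$ is non-degenerate exactly when $\mC$ has minimum distance at least~$2$.

For $B\subseteq[n]$, let $\pi_B$ be the projection onto the coordinates in $B$, let $B^c=[n]\setminus B$, and put $\mC(B)=\{x\in\mC:\sigma(x)\subseteq B\}$. The space $\mC(B)$ is the kernel of the columns of a parity-check matrix indexed by $B$. Therefore
\begin{equation}\label{eq:nullity}
\dim\mC(B)=|B|-\max\{|K|:K\subseteq B,\ \mC(K)=\{0\}\}.
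\end{equation}
A set $J$ is \textbf{independent} for $\mC$ if $\pi_J(\mC)=\F_q^J$, that is, if the corresponding columns of a generator matrix are linearly independent. An \textbf{information set} is an independent set of size $\dim\mC$. If $\mC^\perp$ has minimum distance at least $d$, then all sets of size less than $d$ are independent for $\mC$.

\begin{definition}
Let $r\ge1$, $\delta\ge2$, and $w=r+\delta-1$. A \textbf{local set} of $\mC$ is a non-empty set $R\subseteq[n]$ such that $|R|\le w$ and $\pi_R(\mC)$ has minimum distance at least $\delta$. The code is an \textbf{$(r,\delta)$-LRC} if its local sets cover $[n]$.
\end{definition}

This is the notion of~\cite{PKLK}, as used in~\cite[Section~4]{GJR}. The case $\delta=2$ is ordinary locality~$r$.

\begin{remark}\label{rem:short}
Let $\mC$ be an $(r,\delta)$-LRC of dimension $k$ and minimum distance at least $d$. \textbf{Shortening} $\mC$ on a set $A$ gives the code $\pi_{A^c}(\mC(A^c))$. It has dimension $k-\dim\pi_A(\mC)$ and minimum distance at least $d$. It is again an $(r,\delta)$-LRC, since the non-empty sets $R\setminus A$ are local sets.

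We allow LRCs to be degenerate, which does not affect the largest possible dimension. Indeed, a zero coordinate of a non-zero LRC can be removed from all local sets and replaced with a copy of a non-zero coordinate $p$. The copy can then take the place of $p$ in a local set.
\end{remark}

\section{Duality in a Single Layer}\label{sec:dual}

In this section $s$ is an integer with $1\le s\le n$. We begin with the refined weight distribution of~\cite{GJR} and the property we wish to establish.

\begin{definition}
For a code $\mC\le\F_q^n$, let
$$W_i^S(\mC)=|\{x\in\mC:\wH(x)=i,\ S\subseteq\sigma(x)\}|.$$
The \textbf{$s$-th layer} of $\mC$ is the array of the numbers $W_i^S(\mC)$ with $0\le i\le n$ and $|S|=s$. A family of $[n,k]$ codes over $\F_q$ has \textbf{layer duality at level} $s$ if any two members $\mC_1,\mC_2$ whose duals have the same $s$-th layer satisfy
$$W_i^S(\mC_1)=W_i^S(\mC_2)\quad\text{for all $i$ and all $S$ with $|S|\le s$.}$$
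\end{definition}

We use the duality theorem~\cite[Theorem~3.8]{GJR} in generating function form. In this form it is also an instance of the identity for split weight enumerators~\cite{Simonis}.

\begin{theorem}\label{thm:gjr}
Let $\mC\le\F_q^n$ and $S\subseteq[n]$. Put $a(x)=|\sigma(x)\cap S|$ and $b(x)=|\sigma(x)\setminus S|$. Then
$$\sum_{i}W_i^S(\mC)z^i=\frac{z^{|S|}}{|\mC^\perp|}\sum_{x\in\mC^\perp}(-1)^{a(x)}(q-1)^{|S|-a(x)}(1-z)^{b(x)}(1+(q-1)z)^{n-|S|-b(x)}.$$
\end{theorem}

This is Poisson summation for the function that equals $z^{\wH(y)}$ if $S\subseteq\sigma(y)$ and $0$ otherwise.

\begin{notation}
For a code $\mD$ and $A\subseteq B\subseteq[n]$, let $P_j(\mD;A,B)$ be the number of $x\in\mD$ with $\wH(x)=j$ and $\sigma(x)\cap B=A$.
\end{notation}

By Theorem~\ref{thm:gjr}, the numbers $P_j(\mC^\perp;A,S)$ determine $W_i^S(\mC)$. Those with $j\ge s$ can be read off the $s$-th layer, by the counting argument of~\cite[Lemma~3.3]{GJR}.

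\begin{lemma}\label{lem:pattern}
If $A\subseteq B$ and $|B|\le s\le j$, then
$$P_j(\mD;A,B)=\sum_{A\subseteq X\subseteq B}(-1)^{|X|-|A|}\binom{j-|X|}{s-|X|}^{-1}\sum_{\substack{X\subseteq T\subseteq[n]\\ |T|=s}}W_j^T(\mD).$$
\end{lemma}

\begin{proof}
The inner sum counts each word of weight $j$ whose support contains $X$ exactly $\binom{j-|X|}{s-|X|}$ times. So the right-hand side is $\sum_X(-1)^{|X|-|A|}W_j^X(\mD)$, and we conclude by inclusion-exclusion.
\end{proof}

For the words of weight less than $s$, one bit of information per set is enough.

\begin{lemma}\label{lem:reduce}
Let $\mC_1,\mC_2$ be $[n,k]$ codes whose duals $\mD_1,\mD_2$ have the same $s$-th layer. Suppose that, for every $K$ with $|K|<s$, we have $\mD_1(K)=\{0\}$ if and only if $\mD_2(K)=\{0\}$. Then $W_i^S(\mC_1)=W_i^S(\mC_2)$ for all $i$ and all $S$ with $|S|\le s$.
\end{lemma}

\begin{proof}
By~\eqref{eq:nullity} we have $|\mD_1(B)|=|\mD_2(B)|$ whenever $|B|<s$. By M\"obius inversion, the two codes have equally many words with support $B$ for every such $B$. Hence $P_j(\mD_1;A,S)=P_j(\mD_2;A,S)$ for $j<s$. For $j\ge s$ and $|S|\le s$ this equality follows from Lemma~\ref{lem:pattern}. Now apply Theorem~\ref{thm:gjr}.
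\end{proof}

The next identity supplies these bits.

\begin{proposition}\label{prop:cong}
Let $\mD\le\F_q^n$ and $|B|\le s$. The integer
$$\Sigma_s(\mD,B)=\sum_{j=s}^n\ \sum_{\substack{A\subseteq B\\ |A|\le j-s}}\binom{j-|A|-1}{s-1}P_j(\mD;A,B)$$
is a linear function of the $s$-th layer of $\mD$, and the following hold.
\begin{itemize}
\item[(i)] If $s\le\dim\mD$, then $|\mD(B)|\equiv(-1)^s\,\Sigma_s(\mD,B)\pmod q$.
\item[(ii)] If $\mD^\perp$ has minimum distance at least $s$, then
$$|\mD(B)|=(-1)^s\,\Sigma_s(\mD,B)+|\mD|\sum_{a=0}^{s-1}\binom{n-|B|}{a}\Big(\frac1q-1\Big)^a.$$
\end{itemize}
\end{proposition}

\begin{proof}
Linearity follows from Lemma~\ref{lem:pattern}. The sum $\sum_{a=0}^{s-1}(-1)^a\binom ua$ equals $1$ if $u=0$, equals $0$ if $0<u<s$, and equals $(-1)^{s-1}\binom{u-1}{s-1}$ if $u\ge s$. Taking $u=|\sigma(x)\setminus B|$ and summing over $x\in\mD$ gives
$$\sum_{\substack{X\subseteq B^c\\ |X|<s}}(-1)^{|X|}N_X=|\mD(B)|+(-1)^{s-1}\Sigma_s(\mD,B),$$
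where $N_X=|\{x\in\mD:X\subseteq\sigma(x)\}|$. The set counted by $N_X$ is a union of cosets of $\mD(X^c)$. In case~(i) this space has dimension at least $\dim\mD-|X|\ge1$, so $q$ divides $N_X$. In case~(ii) the set $X$ is independent for $\mD$, so $N_X=|\mD|(1-1/q)^{|X|}$.
\end{proof}

We obtain our first main result. Its case $s\le d^\perp$ is due to~\cite{GJR}.

\begin{theorem}\label{thm:main}
The $[n,k]$ codes over $\F_q$ with minimum distance at least $d$ and dual distance at least $d^\perp$ have layer duality at every level
$$s\le\max\{d,\ d^\perp,\ n-k\}.$$
\end{theorem}

\begin{proof}
Let $\mD$ be the dual of such a code and let $|K|<s$. By Lemma~\ref{lem:reduce}, it suffices to decide from the $s$-th layer of $\mD$ whether $\mD(K)=\{0\}$. If $s\le d^\perp$, this is always the case. If $s\le d$, then Proposition~\ref{prop:cong}(ii) gives $|\mD(K)|$. If $s\le n-k$, we use that $|\mD(K)|$ is a power of $q$. By Proposition~\ref{prop:cong}(i), it equals $1$ if and only if $q$ does not divide $\Sigma_s(\mD,K)$.
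\end{proof}

\begin{example}
Let $\mD\le\F_2^6$ be the self-dual code spanned by $110000$, $001100$, and $000011$. Take $s=3>d^\perp$. The third layer counts only the four words of weight at least $4$. They give $\Sigma_3(\mD,\{1,2\})=6$ and $\Sigma_3(\mD,\{1,3\})=5$. So there is a parity check supported in $\{1,2\}$, and there is none supported in $\{1,3\}$.
\end{example}

\begin{remark}
For $s\le\max\{d,d^\perp\}$ the proof expresses $W_i^S(\mC)$ as an affine function of the $s$-th layer of $\mC^\perp$. If $2\le s<n$, no affine formula is valid for all $[n,k]$ codes. Indeed, consider the indicator functions of the events $x\in\mC^\perp$, one for each projective point $x$. They are linearly independent, as their Gram matrix has a constant diagonal and a smaller non-negative constant elsewhere. Their sum is constant. In the expansion of an affine function of the $s$-th layer, all points of weight $1$ therefore have the same coefficient. By Theorem~\ref{thm:gjr}, this fails for $W_s^S(\mC)$ with $|S|=s$, where the coefficient depends on whether the support of the point lies in $S$.
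\end{remark}

The next result shows that the range $s\le n-k$ is exact.

\begin{theorem}\label{thm:exact}
Let $s<n$. Among all $[n,k]$ codes over $\F_q$, the $s$-th layer of $\mC^\perp$ determines the $s$-th layer of $\mC$ if and only if $s\le n-k$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Suppose $n-k<s<n$ and put $U=[n-k+1]$. For $i=1,2$, let $\mC_i$ be spanned by the indicator vector of $U\setminus\{i\}$ and the $k-1$ unit vectors outside $U$. Both duals are supported in $U$, so their words of weight at least $s$ have support $U$. The duals have equally many such words, because swapping the first two coordinates exchanges them. Hence they have the same $s$-th layer. Now take $S$ of size $s$ with $2\in S$ and $1\notin S$. Then $W_{n-1}^S(\mC_1)>0=W_{n-1}^S(\mC_2)$.
\end{proof}

Every LRC has minimum distance at least $2$. Under this assumption we will prove layer duality in a linear range even when $n-k$ is small. We need two lemmas.

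\begin{lemma}\label{lem:heavy}
Let $\mD_1,\mD_2\le\F_q^n$ have dimension at most $s$ and the same $s$-th layer. If $|B|\ge s$, then $\mD_1$ and $\mD_2$ have equally many words with support $B$.
\end{lemma}

\begin{proof}
We may assume that $\mD_1$ has a word with support $B$. Let $A$ be a maximal subset of $B^c$ that is independent for $\mD_1$. Then $|A|<\dim\mD_1\le s$, and every word of $\mD_1$ that vanishes on $A$ vanishes on $B^c$. Apply Lemma~\ref{lem:pattern} to the sets $A\cup\{p\}$ with $p\in B^c\setminus A$. It shows that every word of $\mD_2$ of weight $|B|$ that vanishes on $A$ also vanishes on $B^c$. So for $i=1,2$ the number of words of $\mD_i$ with support $B$ is $P_{|B|}(\mD_i;\emptyset,A)$. By Lemma~\ref{lem:pattern}, this does not depend on $i$.
\end{proof}

The second lemma resembles the $\varepsilon$-net theorem~\cite{HW}, with the extra requirement that the net be an independent set. Its proof uses the double sampling argument of~\cite{VC} and a greedy decomposition like that of~\cite{NI}. We have not optimized the constant.

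\begin{lemma}\label{lem:net}
Every non-degenerate code $\mD\le\F_q^N$ with $N\ge1$ has an information set $J$ such that all $x\in\mD$ with $J\subseteq\sigma(x)$ satisfy $\wH(x)>N/512$.
\end{lemma}

\begin{proof}
It suffices to find an independent set with this property, since it can then be extended. Let $v_1,\dots,v_N$ be the columns of a generator matrix, all of which are non-zero. Partition $[N]$ into sets $I_1,I_2,\dots$, where $I_i$ is a maximal independent subset of the coordinates not used before. For $a\ge0$, let $H_a$ be the union of the $I_i$ with $2^a\le|I_i|<2^{a+1}$. The columns in the first of these sets span those in the later ones. So the columns in $H_a$ span a space of dimension less than $2^{a+1}$.

Put $b_a=\lceil2^{a-2}\rceil$ and $u_a=32b_a$. Then $u_a/4\ge2^{a+1}$ and $b_0+\dots+b_a-1\le2^{a-1}$. For a subspace $V$ of the column space, let $B_V=\{p\in[N]:v_p\notin V\}$. Call a sequence in $H_a^{u_a}$ \textit{bad} if there is a $V$ such that $B_V$ contains all its entries and $|B_V\cap H_a|\le|H_a|/16$.

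\begin{claim}
If $H_a\ne\emptyset$, then the proportion $\theta$ of bad sequences is less than $2^{-u_a}$.
\end{claim}

\begin{proof}[Proof of the claim]
Write $u=u_a$. Draw $p_1,\dots,p_{16u}$ independently and uniformly from $H_a$, and put $Q_V=\{i:p_i\in B_V\}$. Let $\mathcal E$ be the event that some $V$ satisfies $[u]\subseteq Q_V$ and $|Q_V|\le2u$.

Condition on $(p_1,\dots,p_u)$ being a given bad sequence, and fix a subspace $V$ witnessing this. The expected number of later entries in $B_V$ is at most $15u/16$. By Markov's inequality, there are at most $u$ of them with probability at least $1/16$. Hence $\Pr(\mathcal E)\ge\theta/16$.

By symmetry, $\Pr(\mathcal E)$ is unchanged if $[u]$ is replaced with a uniformly random $u$-subset of $[16u]$, chosen independently of the sequence. Fix the sequence. The set $Q_V$ is unchanged if $V$ is replaced with the span of the $v_{p_i}$ that it contains, and this span is generated by at most $u/4$ of them. So there are at most
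$$\sum_{i\le u/4}\binom{16u}{i}\le(64\mathrm e)^{u/4}$$
different sets $Q_V$. A set of size at most $2u$ contains the random subset with probability at most $\binom{2u}u/\binom{16u}u\le8^{-u}$. Since $u\ge32$, we get
$$2^u\theta\le16\,(64\mathrm e)^{u/4}\,4^{-u}=16\,(\mathrm e/4)^{u/4}\le16\,(\mathrm e/4)^8<1,$$
as claimed.
\end{proof}

We now build independent sets $J_1,\dots,J_{32}$, which are initially empty and need not be disjoint. We treat the non-empty $H_a$ in increasing order of $a$. At stage $a$ we add $b_a$ elements to each $J_\nu$, one at a time. Each is chosen uniformly among the $p\in H_a$ for which $v_p$ lies outside the span of the columns currently in $J_\nu$.

This span has dimension at most $b_0+\dots+b_a-1\le2^{a-1}$. It therefore contains at most half of the columns of each $I_i\subseteq H_a$, and every choice is made among at least $|H_a|/2$ elements. So the sequence of the $u_a$ choices of stage $a$ takes any given value with probability at most $(2/|H_a|)^{u_a}$. By the claim, it is bad with probability less than $1$. We fix an outcome that is not bad and move to the next stage.

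Suppose that each $J_\nu$ is contained in the support of a word $x_\nu\in\mD$ of weight at most $N/512$. Write $x_\nu=(\varphi_\nu(v_1),\dots,\varphi_\nu(v_N))$ for a linear functional $\varphi_\nu$, and let $V=\bigcap_\nu\ker\varphi_\nu$. Then $B_V=\bigcup_\nu\sigma(x_\nu)$ has at most $N/16$ elements. But $B_V$ contains all the chosen elements, so $|B_V\cap H_a|>|H_a|/16$ for every non-empty $H_a$. This contradiction shows that some $J_\nu$ has the desired property.
\end{proof}

\begin{theorem}\label{thm:linear}
For all $q$ and $k$, the $[n,k]$ codes over $\F_q$ of minimum distance at least $2$ have layer duality at every level $s\le n/513+1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $s>n-k$. Suppose that layer duality fails for two codes with duals $\mD_1,\mD_2$. By Lemma~\ref{lem:reduce}, after possibly exchanging the codes, there is a set $K$ with
\begin{equation}\label{eq:K}
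|K|<s,\qquad\mD_1(K)\ne\{0\},\qquad\mD_2(K)=\{0\}.
\end{equation}
Put $H=K^c$, so that $|H|\ge n-s+1\ge512(s-1)$. The map $\pi_H$ is injective on $\mD_2$, and its image is non-degenerate. By Lemma~\ref{lem:net}, there is an information set $J\subseteq H$ of $\mD_2$ such that every $x\in\mD_2$ with $J\subseteq\sigma(x)$ has at least $s$ non-zero entries in $H$. Let
$$E_i=\{x\in\mD_i:J\subseteq\sigma(x),\ |\sigma(x)\cap H|\ge s\}.$$
Lemma~\ref{lem:heavy} gives $|E_1|=|E_2|$, and the choice of $J$ gives $|E_2|=(q-1)^{n-k}$. However, $E_1$ is a union of cosets of $\mD_1(K)$, so $q$ divides $|E_1|$. This is a contradiction.
\end{proof}

No range valid for all $k$ can go beyond $\lceil n/2\rceil$ when $n\ge6$.

\begin{proposition}\label{prop:half}
Let $\lceil n/2\rceil<s\le n-2$. Over every field there are two $[n,n-2]$ codes of minimum distance $2$ that have different $s$-th layers and whose duals have the same $s$-th layer.
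\end{proposition}

\begin{proof}
For $|B|=\lfloor n/2\rfloor$, let $\mC_B$ consist of the vectors whose entries sum to zero both on $B$ and on $B^c$. The only words of $\mC_B^\perp$ of weight at least $s$ are its $(q-1)^2$ words of full support. So the $s$-th layer of $\mC_B^\perp$ does not depend on $B$.

The number of vectors in $(\F_q\setminus\{0\})^u$ with sum zero is $g(u)=((q-1)^u+(-1)^u(q-1))/q$. Hence $\mC_B$ has $g(|T\cap B|)\,g(|T\setminus B|)$ words with support $T$. For $|T|$ even, this number is larger than $(q-1)^{|T|}/q^2$ if $|T\cap B|$ is even, and smaller if $|T\cap B|$ is odd.

Let $B'=(B\setminus\{p\})\cup\{p'\}$, where $p\in B$ and $p'\notin B$. Take a set $T$ of even size $n-1$ or $n-2$ with $p\in T$ and $p'\notin T$. Then $P_{|T|}(\mC_B;\emptyset,T^c)\ne P_{|T|}(\mC_{B'};\emptyset,T^c)$. Since $|T^c|\le s\le|T|$, Lemma~\ref{lem:pattern} shows that the $s$-th layers of $\mC_B$ and $\mC_{B'}$ differ.
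\end{proof}

\section{An LP Bound and Its Applications}\label{sec:lp}

The programs of~\cite{GJR,LWX,KX} impose constraints coming from one local set at a time. In this section we obtain a bound that uses all local sets together. Shortening in order to remove overlaps appears, for $\delta=2$, in the sphere-packing arguments of~\cite{WZL,Roth}. It is also known that, under suitable conditions, codes meeting the generalized Singleton bound have disjoint local sets~\cite{GHSY,GXY}. We need a version for all $\delta$ in which the cost of every shortening step is controlled.

\begin{notation}\label{not:gamma}
Fix $q$, $r$, and $\delta$. Let $\kopt(u,\delta)$ be the largest dimension of a code in $\F_q^u$ of minimum distance at least $\delta$, and abbreviate it to $\kappa(u)$. Fix $m\in[w]$ maximizing $\kappa(m)/m$. Put $\ell=\kappa(m)$, $\rho=\ell/m$, and
$$\gamma=\max\left(\Big\{\frac{\kappa(u)}u:u\in[w],\ u\ne m\Big\}\cup\Big\{\frac{\ell+\kappa(u)}{m+u}:1\le u<m\Big\}\right).$$
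A code of length $tm$ is \textbf{partitioned} if, after reordering its coordinates, it is contained in a product $V_1\times\dots\times V_t$ of $[m,\ell]$ codes of minimum distance at least $\delta$.
\end{notation}

We have $\gamma\le\rho$, and $\gamma<\rho$ if the maximizer $m$ is unique. By the Singleton bound, $m=w$ is the unique maximizer whenever a $[w,r]$ MDS code exists. For example, for $\delta=2$ and any $q$ we have $\rho=r/(r+1)$ and $\gamma=(2r-1)/(2r+1)$.

\begin{lemma}\label{lem:dich}
If an $(r,\delta)$-LRC $\mC\le\F_q^n$ is not partitioned, then there is a set $A$ with $1\le|A|\le2w$ and $\dim\pi_A(\mC)\le\gamma|A|$.
\end{lemma}

\begin{proof}
Suppose that there is no such set. Every local set $R$ then satisfies $\gamma|R|<\dim\pi_R(\mC)\le\kappa(|R|)$, which forces $|R|=m$. Since $\gamma m\ge\ell m/(m+1)>\ell-1$, it also forces $\dim\pi_R(\mC)=\ell$.

Suppose that two distinct local sets $R,R'$ meet, and put $u=|R'\setminus R|$. Then $1\le u<m$. The words of $\mC$ that vanish on $R$ project on $R'\setminus R$ to a code of minimum distance at least $\delta$. Hence
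$$\dim\pi_{R\cup R'}(\mC)\le\ell+\kappa(u)\le\gamma\,|R\cup R'|,$$
contrary to our assumption. So the local sets partition $[n]$, and $\mC$ is partitioned.
\end{proof}

For partitioned codes we use the product form of Delsarte's program~\cite{Delsarte}, as in~\cite{ABHMT}. We add two consequences of linearity, concerning the size and the largest weight of the local codes.

\begin{notation}\label{not:lp}
Fix $d\ge1$. Let
$$\bar\delta=\min\Big\{m,\ mq^{\ell-1}-\delta\,\frac{q^\ell-q}{q-1}\Big\},\qquad\Omega=\{0\}\cup\{\delta,\dots,\bar\delta\}.$$
For $0\le i\le m$, let $f_i(u)$ be the coefficient of $z^i$ in $(1-z)^u(1+(q-1)z)^{m-u}$. Put $f_{m+1}(0)=q^\ell-1$, and $f_{m+1}(u)=-1$ for $u\ne0$. For $t\ge1$, let $\Lambda(t)$ be the maximum of $\sum_{\mathbf u\in\Omega^t}a_{\mathbf u}$ over all real numbers $a_{\mathbf u}$ such that
\begin{itemize}
\item[(i)] $a_{\mathbf 0}=1$, and $a_{\mathbf u}\ge0$ for all $\mathbf u$;
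\item[(ii)] $a_{\mathbf u}=0$ if $0<u_1+\dots+u_t<d$;
\item[(iii)] $\sum_{\mathbf u}a_{\mathbf u}f_{i_1}(u_1)\cdots f_{i_t}(u_t)\ge0$ for all $(i_1,\dots,i_t)\in\{0,\dots,m+1\}^t$.
\end{itemize}
\end{notation}

The program is invariant under permutations of the $t$ positions. After symmetrization it has at most $\binom{t+m}m$ variables and $\binom{t+m+1}{m+1}$ constraints of type~(iii). Its size is thus polynomial in the length for fixed $r$ and $\delta$.

\begin{lemma}\label{lem:lp}
A partitioned code $\mC$ of length $tm$ and minimum distance at least $d$ satisfies $|\mC|\le\Lambda(t)$.
\end{lemma}

\begin{proof}
Let $\mC\le V_1\times\dots\times V_t$. The weights of all words of $V_j$ add up to at most $m(q-1)q^{\ell-1}$. If $y\in V_j$ is non-zero, the same sum is at least $(q-1)\wH(y)+(q^\ell-q)\delta$. Hence all weights in $V_j$ belong to $\Omega$.

Let $a_{\mathbf u}$ be the number of words of $\mC$ whose blocks have weights $u_1,\dots,u_t$. Then (i) and~(ii) hold. Each function $y\mapsto f_i(\wH(y))$ is a sum of additive characters of $V_j$. For $i\le m$ these are the restrictions of the characters of $\F_q^m$ indexed by the vectors of weight $i$. For $i=m+1$ they are all the non-trivial characters of $V_j$. So each product in~(iii), as a function on $\mC$, is a sum of characters of $\mC$. Every character sums to $0$ or $|\mC|$ over $\mC$, which proves~(iii).
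\end{proof}

In the next theorem, $\beta(N)$ is any integer upper bound for the dimension of an $(r,\delta)$-LRC of length $N$ and minimum distance at least $d$. One may use the bound of~\cite{GJR} or~\cite{KX}, or simply $\beta(N)=N$.

\begin{theorem}[LP bound for arbitrary local sets]\label{thm:lp}
Put $\lambda(N)=0$ for $0\le N<d$. For $N\ge d$, put $\lambda(N)=\min\{\beta(N),\max\mathcal S_N\}$, where $\mathcal S_N$ consists of the numbers
$$\lfloor\gamma a\rfloor+\lambda(N-a)\quad\text{for }1\le a\le\min\{N,2w\},$$
together with $\lfloor\log_q\Lambda(N/m)\rfloor$ if $m$ divides $N$. Then every linear $(r,\delta)$-LRC in $\F_q^n$ of minimum distance at least $d$ has dimension $k\le\lambda(n)$. Moreover, for $n\ge d$,
\begin{equation}\label{eq:closed}
\lambda(n)\le\max\Big(\{\gamma(n-d+2w)\}\cup\{\gamma(n-tm)+\log_q\Lambda(t):d\le tm\le n\}\Big).
\end{equation}
\end{theorem}

\begin{proof}
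We use induction on $n$. If $n<d$, the code is zero. Otherwise $k\le\beta(n)$, and we must show $k\le\max\mathcal S_n$. For a partitioned code this is Lemma~\ref{lem:lp}. Any other code can be shortened on a set $A$ given by Lemma~\ref{lem:dich}. Remark~\ref{rem:short} and the induction hypothesis then give $k\le\lfloor\gamma|A|\rfloor+\lambda(n-|A|)$.

For~\eqref{eq:closed}, unfold the recursion, each time following a largest element of $\mathcal S_N$. Each step contributes at most $\gamma$ times the decrease in length. The process ends either with an LP term at a length $tm\ge d$, or at a length that is less than $d$ but at least $d-2w$.
\end{proof}

The gain over the earlier programs can be linear in $n$, and the new bound can be exact.

\begin{corollary}\label{cor:family}
Let $q=2$, $r=\delta=6$, and $d=18$. Let $t=(8^c-1)/7$ with $c\ge3$, and $n=11t$.
\begin{itemize}
\item[(i)] The largest dimension of a linear $(r,\delta)$-LRC of length $n$ and minimum distance at least $d$ is $3(t-c)$. It equals $\lambda(n)$ for every choice of $\beta$.
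\item[(ii)] Any upper bound on $\log_2|\mC|$ that is also valid for nonlinear LRCs, such as those of~\cite{LWX,KX}, is at least $t\log_212-\log_2\big(12(2t+1)(3t+1)\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $w=11$. By the Griesmer bound, binary codes of minimum distance $6$ and dimension $1,2,3,4$ have length at least $6,9,11,12$, respectively. The first three lengths are attained. In particular, juxtaposing generator matrices of the $[7,3]$ simplex code and the $[4,3]$ even-weight code gives an $[11,3]$ code $V$ of minimum distance $6$. It follows that $m=11$, $\ell=3$, $\gamma=1/4$, and $\bar\delta=8$.

Consider a feasible point for $\Lambda(t')$, and let $A_i$ be the sum of the $a_{\mathbf u}$ for which $\mathbf u$ has $i$ non-zero entries. Since $2\bar\delta<d$, we have $A_1=A_2=0$. Add up the constraints~(iii) whose index vector lies in $\{0,m+1\}^{t'}$ and has a given number of non-zero entries. This gives Delsarte's inequalities for $(A_i)$, for length $t'$ and an alphabet of size $8$. These inequalities imply the sphere-packing bound~\cite{Delsarte}, so $\Lambda(t')\le8^{t'}/(1+7t')$.

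With $t'=t-j$, the corresponding term of~\eqref{eq:closed} is at most $3t-\psi(j)$, where
$$\psi(j)=j/4+\log_2(8^c-7j).$$
The function $\psi$ is concave on $[0,t]$, with $\psi(0)=3c$ and $\psi(t)=t/4$. As $t\ge12c+4$ for $c\ge3$, we get $\psi\ge3c$. The same inequality gives $\gamma(n-d+2w)=(11t+4)/4\le3(t-c)$. Hence $\lambda(n)\le3(t-c)$. Conversely, concatenating the $[t,t-c]$ Hamming code over $\F_8$ with $V$ gives a $(6,6)$-LRC of dimension $3(t-c)$ and minimum distance at least $18$. This proves~(i).

For~(ii), take non-degenerate codes of length $t$ and minimum distance at least $3$ over $\F_3$ and $\F_4$. By shortening Hamming codes, we can take them of size at least $3^t/(3(2t+1))$ and $4^t/(4(3t+1))$. Their product is a code of minimum distance at least $3$ over an alphabet of size $12$. Concatenate it with the nonlinear Hadamard code that has $12$ words of length $11$ at mutual distance $6$. The result is a nonlinear $(6,6)$-LRC of length $n$, minimum distance at least $18$, and the required size.
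\end{proof}

\begin{remark}
Every coordinate of the nonlinear code above takes both values equally often. By~\cite[Proposition~2]{LWX}, the LP bound of~\cite{GJR} agrees with a program that is valid for such codes, so it is subject to the estimate in~(ii) as well, up to rounding. Table~\ref{tab} shows the first two cases.

The shortening bounds of~\cite{CM,GFWH} are also off by an unbounded amount. Even with the exact local dimension $3$, they give $\min_j\{3j+\kopt(n-11j,18)\}+O(1)$. This is $3t-O(1)$, because $\kopt(N,18)=N-O(\log N)$. Concatenation with an outer Hamming code is a known way to construct LRCs; see e.g.~\cite{JF}. The new part of~(i) is the upper bound.
\end{remark}

\begin{table}[h!]
\centering
\caption{Upper bounds on $k$ for $q=2$, $r=\delta=6$, $d=18$.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & Theorem~\ref{thm:lp} (exact) & LP bounds of~\cite{GJR,LWX,KX} & gen.\ Singleton~\cite{PKLK}\\
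\hline
803 & 210 & at least 245 & 431\\
\hline
6435 & 1743 & at least 2074 & 3503\\
\hline
\end{tabular}
\end{table}

\section{The Influence of the Field Size}\label{sec:field}

We first return to layer duality. Over the binary field and over large fields, the limit set by Proposition~\ref{prop:half} is attained.

We use a standard consequence of the broken circuit theorem; see~\cite{Bjorner}. For a matroid of rank $h\ge1$ without loops on an ordered set $H$, the sum of $(-1)^{|X|}$ over all spanning sets $X$ equals, up to sign, the number of bases containing no broken circuit. There is at least one such basis, and each of them contains the least element of $H$. The absolute value of the sum therefore lies between $1$ and $\binom{|H|-1}{h-1}$.

\begin{theorem}\label{thm:half}
Suppose that $q=2$ or $q>\binom{n-2}{k-1}$. Then the $[n,k]$ codes over $\F_q$ of minimum distance at least $2$ have layer duality at every level $s\le\lceil n/2\rceil$.
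\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $s>n-k$. Let $\mD_1,\mD_2$ be duals of such codes with the same $s$-th layer. They are non-degenerate, and Lemma~\ref{lem:heavy} applies to them.

Let $q=2$. By Lemma~\ref{lem:heavy}, the codes $\mD_1$ and $\mD_2$ have the same words of weight at least $s$. Let $\varphi$ be a non-zero linear functional on $\mD_i$. Each coordinate is also a non-zero functional, so it equals $1$ on at least half of the set $\varphi^{-1}(1)$. This set therefore contains a word of weight at least $\lceil n/2\rceil\ge s$. Hence the words of weight at least $s$ span $\mD_i$, and $\mD_1=\mD_2$.

Now let $q>\binom{n-2}{k-1}$, and suppose that the conclusion fails. Take $K$ as in~\eqref{eq:K} and put $H=K^c$. Then $s\le n-s+1\le|H|\le n-1$. By Lemma~\ref{lem:heavy}, the two codes have the same number $M$ of words whose support contains $H$. In $\mD_1$ these words form a union of cosets of $\mD_1(K)$, so $q$ divides $M$. In $\mD_2$, inclusion-exclusion gives
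$$M=\sum_{X\subseteq H}(-1)^{|X|}q^{\,n-k-\dim\pi_X(\mD_2)}.$$
The matroid of $\pi_H(\mD_2)$ has rank $n-k$ and no loops, and only its spanning sets contribute modulo $q$. So $M$ is congruent to a non-zero integer of absolute value at most $\binom{n-2}{n-k-1}=\binom{n-2}{k-1}<q$. This is a contradiction.
\end{proof}

We close with the asymptotic counterpart of Section~\ref{sec:lp}, keeping Notation~\ref{not:gamma}. It compares the optimal rates themselves, so it applies to every upper bound for disjoint local sets.

\begin{notation}
For $0<\Delta<1$, let $\alpha(\Delta)=\limsup_{n\to\infty}k_n/n$, where $k_n$ is the largest dimension of an $(r,\delta)$-LRC in $\F_q^n$ of minimum distance at least $\Delta n$. Define $\alpha^{\sqcup}(\Delta)$ in the same way for partitioned codes, with $n$ running over the multiples of $m$. We write $h_2$ for the binary entropy function.
\end{notation}

\begin{theorem}\label{thm:asymp}
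For all $q,r,\delta$ and $0<\Delta<1$, we have
\begin{equation}\label{eq:asymp}
\alpha^{\sqcup}(\Delta)\le\alpha(\Delta)\le\max\{\alpha^{\sqcup}(\Delta),\ \gamma(1-\Delta)\}.
\end{equation}
Moreover, $\alpha(\Delta)=\alpha^{\sqcup}(\Delta)$ whenever
\begin{equation}\label{eq:range}
h_2(\min\{\Delta,1/2\})\le(\rho-\gamma)(1-\Delta)\log_2q.
\end{equation}
\end{theorem}

\begin{proof}
Partitioned codes are LRCs, which gives the first inequality. Fix $\varepsilon>0$. There is a constant $c_\varepsilon$ such that every partitioned code of any length $N$ and minimum distance at least $\Delta N$ has dimension at most $(\alpha^{\sqcup}(\Delta)+\varepsilon)N+c_\varepsilon$.

Take an LRC of length $n$, dimension $k\ge1$, and minimum distance at least $\Delta n$. As long as the code is non-zero and not partitioned, shorten it on a set given by Lemma~\ref{lem:dich}. If we reach the zero code, then the length before the last step was at least $\Delta n$. In that case $k\le\gamma(n-\Delta n+2w)$.

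Otherwise we reach a non-zero partitioned code of length $n'$ with $\Delta n\le n'\le n$. Its minimum distance is at least $\Delta n$, and its dimension is at least $k-\gamma(n-n')$. Let $N$ be the least positive multiple of $m$ with $(1-\Delta)N\ge n'-\Delta n$. Then $N\le n'$, and we project the code onto $N/m$ of its blocks. A non-zero word keeps weight at least $\Delta n-(n'-N)\ge\Delta N>0$. So the projection is injective, and its image is a partitioned code of minimum distance at least $\Delta N$. It follows that
$$k\le\gamma(n-n')+(\alpha^{\sqcup}(\Delta)+\varepsilon)\Big(\frac{n'-\Delta n}{1-\Delta}+m\Big)+c_\varepsilon.$$
The numbers $n-n'$ and $n'-\Delta n$ are non-negative and add up to $(1-\Delta)n$. In both cases we obtain $k\le n\max\{\gamma(1-\Delta),\alpha^{\sqcup}(\Delta)+\varepsilon\}+O(1)$, which proves~\eqref{eq:asymp}.

For the last statement we use the Gilbert--Varshamov argument. Let $V$ be an $[m,\ell]$ code of minimum distance at least $\delta$, and put $\mathcal L=V^t$ and $n=tm$. Since $\kappa(u)\le\rho u$ for $u\le m$, we have $\dim\mathcal L(B)\le\rho|B|$ for every set $B$. So $\mathcal L$ has at most $2^{n h_2(\min\{\Delta,1/2\})}q^{\rho\Delta n}$ words of weight less than $\Delta n$. If $\mC\le\mathcal L$ is a maximal subcode of minimum distance at least $\Delta n$, then each coset of $\mC$ in $\mathcal L$ contains such a word. Therefore
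$$\alpha^{\sqcup}(\Delta)\ge\rho(1-\Delta)-\frac{h_2(\min\{\Delta,1/2\})}{\log_2q}.$$
Under~\eqref{eq:range} this is at least $\gamma(1-\Delta)$, and we conclude by~\eqref{eq:asymp}.
\end{proof}

\begin{corollary}
Fix $r$ and $\delta$.
\begin{itemize}
\item[(i)] If the maximizer $m$ in Notation~\ref{not:gamma} is unique, then $\alpha(\Delta)=\alpha^{\sqcup}(\Delta)$ for all sufficiently small $\Delta>0$. For $\delta=2$ this holds over every field.
\item[(ii)] There is a constant $c(r,\delta)$ such that $\alpha(\Delta)=\alpha^{\sqcup}(\Delta)$ for all $q\ge r+\delta-1$ and all $0<\Delta\le1-c(r,\delta)/\log_2q$.
\end{itemize}
In both cases $\alpha(\Delta)\le\limsup_{t\to\infty}\frac1{tm}\log_q\Lambda(t)$, where $\Lambda(t)$ is computed with $d=\lceil\Delta tm\rceil$.
\end{corollary}

\begin{proof}
In~(i) we have $\gamma<\rho$, so~\eqref{eq:range} holds for small $\Delta$. In~(ii), Reed--Solomon codes give $\kappa(u)=\max\{0,u-\delta+1\}$ for $u\le w$. So $\rho-\gamma$ is positive and independent of $q$, and we may take $c(r,\delta)=1/(\rho-\gamma)$. The last statement follows from Lemma~\ref{lem:lp}.
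\end{proof}

\begin{remark}
In these ranges, the asymptotic bounds proved for disjoint repair groups in~\cite{ABHMT,Roth} hold for all linear LRCs with the corresponding parameters. We do not claim that $\alpha(\Delta)=\alpha^{\sqcup}(\Delta)$ for every $\Delta$.
\end{remark}

\end{document}
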